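# Community Detection with Three States in Asynchronous Gossip Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous nodes meet in random pairs, at a rate proportional to $p$ within each of two hidden communities and to $q<p$ across them. We ask whether the memory a node needs to find its community must grow as $p/q$ approaches 1, and show that it need not. If nodes can switch subroutines synchronously, three states suffice to label all but an $\epsilon$ fraction of them in $O(\log n)$ time, for every fixed $p/q>1$ and $\epsilon>0$. Two states give no constant advantage over guessing, however long they run.

Without synchronization, a single 66-state population protocol achieves the same accuracy and time. It relies on oscillation: a noisy protocol can distinguish the communities at equilibrium only if it has more than $1+\frac{p+q}{p-q}$ states.

## 1 Introduction

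A network can discover its own community structure through pairwise gossip. Mallmann-Trenn, Musco and Musco [16] do this by running Oja's algorithm on the sequence of interactions. Each node stores its entries in two approximate eigenvectors of the communication matrix, the network orthogonalizes the vectors, and the signs of the second give the labels. Like the averaging protocols of Becchetti et al. [2], this method stores real numbers at the nodes.

There is good reason to expect that weak community structure requires a large memory. Suppose that a node is *told* the true community of everyone it meets. It must still decide whether a coin has bias $\frac p{p+q}$ or $\frac q{p+q}$. By a theorem of Hellman and Cover [11], a time-invariant automaton with $m$ states does so with long-run error at least
$$\frac1{1+(p/q)^{m-1}}.$$
For fixed $m$, this tends to $1/2$ as $p/q\to1$. Our problem appears harder still. Nobody knows any labels, all nodes start alike, and the same few states must serve as message and as workspace. We show that a fixed number of states is nevertheless enough.

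### Our contributions

We work in the $(n,p,q)$-weighted communication model of [16]. Time is normalized so that a node has about one interaction per unit.

**Three states are necessary and sufficient.** The algorithms of [16] are sequences of subroutines that start and stop synchronously. In that setting we give a three-state algorithm with error $\epsilon$ and running time $O(\log n)$, which is optimal for bounded memory (Theorem 4.2). It also works on stochastic block model graphs with $p\ge\log^2n/\sqrt n$ (Corollary 4.4). No two-state algorithm gains a constant advantage, whatever its running time (Theorem 4.3).

**An absolute constant suffices without a clock.** Synchronization can be viewed as uncharged memory, so we remove it. For every $p/q>1$ and $\epsilon>0$, one transition rule on 66 states, independent of $n$, reaches error $\epsilon$ in time $O(\log n)$ and holds it for time $e^{\Omega(n)}$ (Theorem 5.2). A population of time-invariant automata thus beats the Hellman–Cover bound, although a single such automaton given the true labels cannot. We also find the exact number of states needed to distinguish the communities at an irreducible equilibrium (Proposition 5.1).

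**Exact community detection.** A short cleanup phase labels every node correctly, using four states and polylogarithmic time, or three states and polynomial time (Corollary 6.1).

These results concern memory and the dependence on $n$. The transition probabilities depend on $p/q$ and $\epsilon$. The hidden constants in our running times are at least exponential in $\frac{p+q}{p-q}$, whereas those of [16] are polynomial. We do not cover sparser block model graphs, and we have not optimized the number 66.

### Related work

For fixed $p/q$, the protocols of [2, 16] use polylogarithmically many interactions per node and real-valued states. Among finite-state dynamics, Cruciani, Natale and Scornavacca [6] show that 2-Choices finds two communities with constant probability when the relative size of the cut is $O(n^{-1/2})$. Shimizu and Shiraga [17] show that Best-of-two and Best-of-three can *preserve* a prepared split when $q/p<\sqrt5-2$ and $q/p<1/7$, respectively. We know of no earlier algorithm that finds the communities for every $p/q>1$ with a fixed number of states.

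For a single observer with a clock, Cover [5] and Koplowitz [12] showed that four, and then three, states distinguish any two coins; see the survey [3]. We borrow their idea of waiting for an unusually long run of observations. The new difficulty is to create the signal. It must grow from fluctuations of size $n^{-1/2}$, while the stronger tendency toward consensus is suppressed, as in a Turing instability [18].

Cyclic epidemics and oscillators are established clocks for population protocols [1, 9, 13] and chemical computation [19]. We need a leaderless version with constant period and accurately timed phases, and we analyze one directly. To decouple it from the communities we use rapid stirring, as in [10].

## 2 Preliminaries

### 2.1 Notation

The communities $V_1,V_2$ each have $N=n/2$ nodes. Put
$$\alpha=\frac p{p+q},\qquad \beta=\frac q{p+q},\qquad\theta=\alpha-\beta,$$
and fix a constant $0<\rho\le\min(\beta,\theta)$. For a pair $x=(x_1,x_2)$ of numbers or vectors, let
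$$Wx=(\alpha x_1+\beta x_2,\ \beta x_1+\alpha x_2).$$
The consensus direction $(1,1)$ has eigenvalue 1, and the community direction $(1,-1)$ has eigenvalue $\theta$.

All norms are $\ell_1$ norms, and $n$ is sufficiently large. *With high probability* means with probability at least $1-n^{-A}$ for any prescribed constant $A$.

### 2.2 Computational model

We use the continuous-time form of the model in [16]. Each pair of nodes meets at the times of an independent Poisson process, of rate $\alpha/N$ within a community and $\beta/N$ across. When nodes in states $a,b$ meet, they move to $\sigma(a,b)$ and $\sigma(b,a)$. Here $\sigma$ is a randomized transition function, evaluated with independent coins.

All nodes start in the same state, and a node's label is a fixed function of its state. The *error* is the fraction of mislabeled nodes, minimized over the two ways of naming the communities.

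A *population protocol* uses one transition function forever. An *algorithm* is a finite sequence of steps, fixed in advance. Each step either runs a transition function for a prescribed time or is *local*, meaning that every node independently applies the same randomized map to its own state. A local step counts as one unit of time. As in [16], the nodes switch steps synchronously.

### 2.3 Mean-field approximation

Let $X_i(t)$ be the empirical distribution of states in $V_i$. Its *mean-field* counterpart $\mu_i(t)$ has the same initial value and solves
$$\dot\mu_i=\mu_i\,Q((W\mu)_i).\tag{1}$$
The matrix $Q(w)$ has zero row sums and off-diagonal entries $Q(w)_{ab}=\sum_cw(c)\,\mathbb P[\sigma(a,c)=b]$, so it is linear in $w$. A local step multiplies each $\mu_i$ by its stochastic matrix.

Appendix A derives the following from standard estimates [7, 14].

**Lemma 2.1.** *The following hold uniformly over starting configurations.*

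*(a) We have $\mathbb P[\sup_t\|X(t)-\mu(t)\|>s/\sqrt n]\le Ce^{-s^2/C}$, where $C$ depends only on the number of states and the running time.*

*(b) Fix a population protocol whose transition probabilities are all positive, and constants $t_1>t_0>0$ and $R,r>0$. There is $c>0$ such that*
$$\mathbb P\big[\|\sqrt n\,(X(t)-\mu(t))-y\|\le r\big]\ge c$$
*for all $t\in[t_0,t_1]$ and all pairs $y$ of zero-sum vectors with $\|y\|\le R$.*

The next lemma, also proved in Appendix A, is a variant of the symmetry-breaking argument of Doerr et al. [8].

**Lemma 2.2.** *Let $b>0$ be a constant and let $(Z_k)$ be an adapted process with $|Z_k|\le6$. Suppose that, conditionally on the past:*

1. *$Z_{k+1}\ge\min\{b,\max(3Z_k,Z_k/2)\}-\xi_{k+1}$, where $\xi_{k+1}\ge0$ and $\mathbb P[\xi_{k+1}>s/\sqrt n]\le Ce^{-s^2/C}$;*
2. *for every $R$ there is $c>0$ such that $\mathbb P[Z_{k+1}\ge R/\sqrt n]\ge c$ whenever $|Z_k|\le R/\sqrt n$.*

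*Then for some constant $C'$, with high probability $Z_k\ge b/2$ for all $C'\log n\le k\le e^{n/C'}$.*

## 3 Amplifying the second eigenvector with three states

The states are $0$, $1$ and $*$. This section concerns the mean-field dynamics. Write $x_i=\mu_i(1)$ and $\Delta=x_1-x_2$ for the values at the start of a routine.

> **Algorithm 1: Amplify.** Parameters $\eta$ and $T$, with $\tau=e^{-T/2}$.
>
> *Center$(\eta)$*
>
> 1. Local: every $*$ becomes 0, and each 1 becomes 0 with probability $1-\eta$.
> 2. Local: each 0 becomes $*$ with probability $1/2$.
> 3. For time 1: a $*$ that meets a 1 becomes 0.
> 4. Local: every $*$ becomes 1.
>
> *Select$(T)$*
>
> 5. Local: every 0 becomes $*$.
> 6. For time $T$: a $*$ that meets a node not in state 1 becomes 0.
> 7. For time $1/\tau$: a $*$ that meets a $*$ becomes 0.
>
> *Spread*
>
> 8. Local: every 1 becomes 0.
> 9. For time $1/\tau$: a 0 that meets a $*$ becomes 1.
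> 10. Local: every $*$ becomes 1.
> 11. Local: each node flips its bit with probability $1/4$.

Center applies $I-W$ to first order. This removes the consensus direction and takes the place of orthogonalization in [16]. Select then exponentiates the remaining imbalance on a rare set of survivors, and caps their density. Spread passes the imbalance among the survivors back to everyone.

**Lemma 3.1.** *After Center$(\eta)$, the fractions $y_i$ in state 1 satisfy*
$$y_1+y_2=1+O(\eta^2),\qquad y_1-y_2=(\eta\beta+O(\eta^2))\Delta.$$

*Proof.* The set of 1s is fixed during step 3. Hence, with $w=Wx$,
$$y_i=\eta x_i+\tfrac12(1-\eta x_i)e^{-\eta w_i}=\tfrac12+\tfrac\eta2(x_i-w_i)+\eta^2R_\eta(x_i,w_i),$$
where $R_\eta$ and its first derivatives are bounded uniformly in $\eta\le1$. Now use $x_1-w_1=\beta\Delta=w_2-x_2$ and $w_1-w_2=\theta\Delta$. ∎

**Lemma 3.2.** *Run Select$(T)$ from fractions $y_i$ in state 1 and $1-y_i$ in state 0. Put $r_i=(1-y_i)e^{T((Wy)_i-1/2)}$, and let $\tau c_i$ be the final fraction of $V_i$ in state $*$. Then $c_i\le\min(r_i,1/\alpha)$. If $r_1\ge r_2$, then*
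$$c_1\ge\frac{r_1}{1+r_1},\qquad c_2\le\frac{r_2}{1+r_2}.$$
*If also $r_1\ge1$, then $1/c_1\le\alpha+1/r_1+r_2$.*

*Proof.* After step 6, the fractions in state $*$ are $\tau r_i$. On rescaling density and time by $\tau$, step 7 runs $\dot c_i=-c_i(Wc)_i$ for unit time from $c=r$. The first claim follows from $\dot c_i\le-\alpha c_i^2$.

Since $\frac d{dt}(c_1-c_2)=-\alpha(c_1+c_2)(c_1-c_2)$, the order $c_1\ge c_2$ persists. Thus $\dot c_1\ge-c_1^2$ and $\dot c_2\le-c_2^2$, which gives the second claim. If $r_1\ge1$, then $c_1\ge1/2$ throughout, so $\frac d{dt}(1/c_1)=\alpha+\beta c_2/c_1\le\alpha+r_2$. ∎

**Lemma 3.3.** *Let $\kappa=\rho/100$ and $T=\eta^{-3/2}$, with $\eta$ sufficiently small in terms of $\rho$. Then Amplify preserves the sign of $\Delta$, and its output satisfies*
$$|\Delta'|\ge\min(5|\Delta|,\kappa).$$
*Moreover, uniformly over $\Delta\ge\kappa/4$, we have $c_1\ge1/2$, and $c_2\to0$ as $\eta\to0$.*

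*Proof.* By symmetry, assume $\Delta\ge0$. Write $r_1=be^h$ and $r_2=be^{-h}$. As $\eta\to0$, Lemma 3.1 gives
$$b=(\tfrac12+O(\eta))e^{O(T\eta^2)}=\tfrac12+o(1),\qquad h=\tfrac12(T\theta-O(1))(y_1-y_2)=(1+o(1))\frac{\theta\beta\Delta}{2\sqrt\eta}.$$
The last assertion now follows from Lemma 3.2. That lemma also gives
$$c_1-c_2\ge\frac{2b\sinh h}{1+b^2+2b\cosh h}\ge\frac{2b}{(1+b)^2}\tanh h\ge\frac{\tanh h}3.$$
After step 10, the fractions in state 1 are $1-(1-\tau c_i)e^{-(Wc)_i}$. Since $c_2\le c_1\le2$, the first exceeds the second by at least $\frac12e^{-2}\theta(c_1-c_2)$. Step 11 halves this difference, so $\Delta'\ge\rho\tanh(h)/90$. This exceeds $\kappa$ when $h\ge2$. When $h\le2$ it is at least $\rho h/200\ge5\Delta$. ∎

## 4 Distributed community detection

### 4.1 The $(n,p,q)$-weighted communication model

Repeating Amplify produces a small constant imbalance. We first show how to turn this into accurate labels.

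**Lemma 4.1.** *For every $\rho,\epsilon>0$ there is a three-state routine Round, independent of $n$, whose mean-field output has error at most $3\epsilon/4$ whenever its input has $|\Delta|\ge\kappa/2$.*

*Proof.* Assume $\epsilon\le\rho/4$ and $\Delta>0$. In terms of the current fractions $x_i$, put $a=(x_1+x_2-1)/2$ and $d=(x_1-x_2)/2$. Then $(Wx)_{1,2}=\frac12+a\pm\theta d$.

First run Center$(\eta')$, and let $g=(\eta')^{3/2}$. By Lemma 3.1, for small $\eta'$ we obtain
$$|a|\le g,\qquad\theta d\ge4g,\qquad g\le\epsilon/20.$$
Next take a large $T'$, put $\tau'=e^{-T'/2}$, and repeat the following pair of moves $\lceil1/\tau'\rceil$ times:

- run Select$(T')$ and turn every $*$ into 1;
- do the same with the roles of 0 and 1 exchanged.

Below, $o(\cdot)$ refers to $T'\to\infty$. Call a configuration *separated* if $\theta d-|a|\ge g$.

From a separated configuration, the first move has $r_2\le e^{-gT'}$. By Lemma 3.2, it raises $x_2$ by $o(\tau')$ and raises $x_1$ by at most $2\tau'$. If $x_1\le1-\epsilon/2$, then $r_1\ge\epsilon e^{gT'}/2$, and the rise in $x_1$ is $(1+o(1))\tau'/\alpha$. Symmetrically, the second move lowers $x_1$ by $o(\tau')$. It lowers $x_2$ by at most $2\tau'$, and by $(1+o(1))\tau'/\alpha$ if $x_2\ge\epsilon/2$.

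Consider the initial stage, during which $x_1\le1-\epsilon/2$ and $x_2\ge\epsilon/2$. By induction, $a$ stays within $o(1)$ of its initial value, $d$ grows by $(1+o(1))\tau'/\alpha$ per repetition, and the configuration stays separated. Since $d\le1/2$, this stage ends before the loop does. At that point $|x_1+x_2-1|\le3g$, so both $x_1\ge1-\epsilon/2-3g$ and $x_2\le\epsilon/2+3g$.

Every configuration with $x_1\ge1-\epsilon$ and $x_2\le\epsilon$ is separated. The remaining moves therefore lower $x_1$ and raise $x_2$ by only $o(1)$ in total. ∎

> **Theorem 4.2 (Three states suffice).** For every $\rho,\epsilon>0$ there is a three-state algorithm with running time $O(\log n)$ that, with high probability, has error at most $\epsilon$ whenever $\min(\beta,\theta)\ge\rho$.

*Proof.* Let $Z_k$ be the empirical value of $|\Delta|$ after $k$ runs of Amplify. Lemmas 3.3 and 2.1(a) give condition 1 of Lemma 2.2, with $b=\kappa$.

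Given the configuration before step 11, the final value of $N\Delta$ is a signed sum of $n$ independent Bernoulli variables of variance $3/16$. Whatever its mean, the Berry–Esseen theorem gives condition 2.

After $O(\log n)$ runs we therefore have $|\Delta|\ge\kappa/2$ with high probability. Finish with Round, and apply Lemmas 4.1 and 2.1(a). ∎

*Remark.* The running time is optimal for any bounded number of states. The mean-field dynamics increase $\|\mu_1-\mu_2\|$ by at most a constant factor per unit of time. Lemma 2.1(a) then gives $\mathbb E\|X_1(t)-X_2(t)\|\le C^{t+1}/\sqrt n$, so a constant advantage requires $t=\Omega(\log n)$.

The number of states is also optimal, as we prove in Appendix B.

> **Theorem 4.3 (Two states do not suffice).** For every $p/q>1$ and $\epsilon>0$ there is $C$ such that every two-state algorithm, of any running time, ends with error at most $\frac12-\epsilon$ with probability at most $C/n$. The algorithm may depend arbitrarily on $n$, $p$ and $q$.

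### 4.2 The $G(n,p,q)$-communication model

In the second model of [16], each pair $e$ is independently an edge, with probability $p_e=p$ within a community and $p_e=q$ across. Only edges interact, each at rate $\lambda=1/(N(p+q))$.

**Corollary 4.4.** *If $p\ge\log^2n/\sqrt n$, then Theorem 4.2 holds in this model, with probability taken over the graph and the execution.*

*Proof.* Reveal only the interactions, leaving the rest of the graph hidden. At time $t$, a pair that has already met has conditional meeting rate $\lambda$. Any other pair has rate
$$\frac{\lambda p_ee^{-\lambda t}}{1-p_e+p_ee^{-\lambda t}}\in[\lambda p_ee^{-\lambda t},\lambda p_e],$$
and $\lambda p_e$ is its rate in the weighted model.

Except with probability $e^{-\Omega(n)}$, the execution has $O(n\log n)$ meetings. Until that bound is exceeded, the rates in the two models differ in total by $O(\lambda n\log n)=o(\sqrt n)$. This changes the drift of $X$ by $o(n^{-1/2})$, which the proof of Lemma 2.1(a) tolerates. The analysis of step 11 is unchanged. ∎

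## 5 Removing the clock

We first show why a protocol with few states cannot simply settle into a correct labeling. An equilibrium of (1) is *irreducible* if both matrices $Q((W\mu)_i)$ are irreducible. This is automatic for *noisy* protocols, those whose transition probabilities are all positive. The proof below is a self-consistent version of the Hellman–Cover argument, using the Markov chain tree theorem as in [15].

**Proposition 5.1.** *Some $m$-state population protocol has an irreducible equilibrium with $\mu_1\ne\mu_2$ if and only if $(m-1)\theta>1$.*

*Proof.* Let $\psi(r)=\frac{\alpha r+\beta}{\beta r+\alpha}$. The derivative of $\log\psi(e^s)$ is $\theta/(\alpha^2+\beta^2+2\alpha\beta\cosh s)$. It equals $\theta$ at $s=0$ and is smaller elsewhere.

Given such an equilibrium, let $r_-<r_+$ be the extreme values of $\mu_1(a)/\mu_2(a)$. Corresponding nonzero rates of the two chains have ratios in $[\psi(r_-),\psi(r_+)]$. By the tree theorem, $\mu_i(a)$ is proportional to the sum, over spanning trees directed toward $a$, of the product of the $m-1$ rates on the tree. Hence
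$$\log\frac{r_+}{r_-}\le(m-1)\log\frac{\psi(r_+)}{\psi(r_-)}<(m-1)\theta\log\frac{r_+}{r_-}.$$

For the converse, take states $1,\dots,m$. A node moves up by one on meeting $m$ and down by one on meeting 1, when possible. The distributions $\mu_1(a)\propto r^a$ and $\mu_2(a)\propto r^{-a}$ satisfy detailed balance when $r=\psi(r^{m-1})$. Since $\psi$ is bounded, this equation has a root $r>1$ if $(m-1)\theta>1$. ∎

Our protocol instead runs Amplify forever, driven by an oscillator. It has three ingredients.

**An output bit.** Each node keeps a bit $o$, which is its label. In step 1, each node also sets $o=0$ with probability $\pi=\epsilon\tau/8$. In step 8, every $*$ sets $o=1$. We call one run of this six-state routine a *pass*.

**Steps as flows.** We express step $j$ as the flow (1), run for unit time, of a rate matrix $Q_j(w)$ linear in $w$. For an interaction step, multiply its rates by its duration. A one-way local move of probability $s<1$ gets rate $-\log(1-s)$, and the flips of step 11 get rate $\frac12\log2$. Moves of probability one get a large rate $\Lambda$. The eleven flows in sequence form the *reference flow*. As $\Lambda\to\infty$, its time-11 map converges in $C^1$ to the mean-field map of a pass.

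**Tokens.** Each node holds a token $j\in\mathbb Z_{11}=\{1,\dots,11\}$, which selects a step. This gives $3\cdot2\cdot11=66$ states. All nodes start in state 0, with $o=0$ and token 1.

> **Algorithm 2: Clockless protocol.** Parameters $L$ and $\delta$, with $\omega=e^{-L}$. A node $(a,j)$ meets a node $(a',j')$, where $a,a'$ are the six-state components.
>
> 1. It changes $a$ to $b\ne a$ with probability $(\delta/L)\,Q_j(\mathbf e_{a'})_{ab}$, where $\mathbf e_{a'}$ is the point mass at $a'$.
> 2. It takes the token $j'$, and advances it by one with probability $\delta(\omega+\mathbf 1[j-j'\in\{1,\dots,7\}])$.
> 3. With probability $\delta^2$, it discards the result and takes a uniformly random state.

Tokens change hands much faster than anything else happens. Both communities therefore see essentially the same token distribution, and that distribution cycles through the eleven steps. Appendices C and D prove the following.

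> **Theorem 5.2 (No clock is needed).** For every $\rho,\epsilon>0$, the parameters of Algorithm 2 can be chosen independently of $n$ so that the following holds whenever $\min(\beta,\theta)\ge\rho$. For some constant $C$, with high probability the error is at most $\epsilon$ at all times in $[C\log n,\,e^{n/C}]$.

When $\theta\le1/65$, Proposition 5.1 shows that every equilibrium of this protocol has $\mu_1=\mu_2$. Its accuracy then comes entirely from staying out of equilibrium.

## 6 Cleanup phase

We return to synchronized steps. Once most labels are correct, classical run tests [5, 12] and AND–OR amplification [4] correct the rest.

**Corollary 6.1.** *Fix $p/q>1$ and $\zeta>0$. In the weighted model, all nodes can be labeled correctly with probability $1-O(1/n)$, using either three states and time $n^{O(1)}$, or four states and time $O((\log n)^{2+q/(p-q)+\zeta})$.*

*Proof.* Use Theorem 4.2 to leave at most $\epsilon N$ wrong labels, for a small constant $\epsilon$. Put $\alpha'=\alpha-2\epsilon$ and $\beta'=\beta+2\epsilon$. A wrong node meets the opposite label at rate at least $\alpha'$ and its own label at rate at most $\beta'$. For a correct node the roles are reversed.

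A *sweep* tests all nodes of one label while the others wait in a single state. Labels stay fixed during the sweep, and nodes that pass flip at its end. Suppose that wrong nodes pass with probability at least $a$, and correct nodes with probability at most $b$. Perform $M=\lceil3\log n/a\rceil$ sweeps for each label. The rate bounds remain valid until a correct node passes, so the failure probability is at most $nMb+n^{-2}$.

With two test states, let a node pass if it meets no node of its own label for time $t=3\log n/(\alpha'-\beta')$. We may take $a=e^{-\beta't}$ and $b=e^{-\alpha't}=an^{-3}$.

With three test states (waiting, satisfied, failed), let a node pass if it meets the opposite label in each of $k=\lceil e^{\alpha't}\rceil$ consecutive windows of length $t$. Choose $e^{(\alpha'-\beta')t}=3\log n$. We may then take $a=1/4$ and $b=\exp(-ke^{-\beta't})\le n^{-3}$. The time is $O(Mkt)$, which gives the stated bound for small $\epsilon$. ∎

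## A Fluctuations and symmetry breaking

*Proof of Lemma 2.1.* (a) Between local steps, $X$ is the integral of its drift plus a martingale $M$. The drift is the Lipschitz field (1), up to an error $O(1/n)$. The jumps have size $O(1/n)$ and total rate $O(n)$. Freedman's inequality gives the stated tail for $\sup\|M\|$ when $s=O(\sqrt n)$, and the claim is trivial for larger $s$. Hoeffding's inequality gives the same tail for each local step. Gronwall's inequality finishes the proof, and would also tolerate a drift error $O(n^{-1/2})$.

(b) If the claim fails, take a sequence of counterexamples with $n\to\infty$ along which the initial point, $t$ and $y$ converge. By the martingale central limit theorem, $\sqrt nM$ converges to a Gaussian martingale, with some covariance rate $\Sigma(s)$. By (a), the quadratic remainder in the equation for $\sqrt n(X-\mu)$ tends to zero. Thus $\sqrt n(X(t)-\mu(t))$ converges to a Gaussian with covariance
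$$\int_0^t\Phi(t,s)\Sigma(s)\Phi(t,s)^{\mathsf T}\,ds,$$
where $\Phi$ is the invertible linearized flow.

Each community has a state of mass at least $1/m$, where $m$ is the number of states. A node in this state moves to any other state, with its partner unchanged, at a rate bounded below. So $\Sigma(s)$ is positive definite on pairs of zero-sum vectors. The limit gives positive mass to every open ball, a contradiction. ∎

*Proof of Lemma 2.2.* Choose $R$ so large that $\tilde\xi=\sqrt n\,\xi_{k+1}/R$ has conditional second moment at most $1/16$. Take $c\le1$ from condition 2, and put $a=c/4$. Define
$$\varphi(Y)=\begin{cases}1/(2Y),&Y\ge1,\\1+a\max(-Y,0),&Y<1.\end{cases}$$
Let $Y=\sqrt nZ_k/R$, and let $Y'$ be the next value. While $Z_k<b/3$, we have $Y'\ge\max(3Y,Y/2)-\tilde\xi$. There are three cases.

- If $Y\ge1$, then $\varphi(Y')\le1/(4Y)$ when $\tilde\xi\le Y$. Otherwise $\varphi(Y')\le1+\tilde\xi\le2\tilde\xi^2/Y$. Hence $\mathbb E\varphi(Y')\le\frac34\varphi(Y)$.
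- If $-1\le Y<1$, then $\mathbb E\varphi(Y')\le1-c/2+3a/4\le(1-a)\varphi(Y)$.
- If $Y<-1$, then $\mathbb E\varphi(Y')\le1+\frac34a|Y|\le(1-a/8)\varphi(Y)$.

The potential always lies between $\Omega(n^{-1/2})$ and $O(n^{1/2})$. So $Z$ stays below $b/3$ for $k$ steps with probability $O(n(1-a/8)^k)$. Once $Z_k\ge b/3$, condition 1 gives $Z_{k+1}\ge b/2$ except with probability $e^{-\Omega(n)}$. A union bound completes the proof. ∎

## B The two-state lower bound

*Proof of Theorem 4.3.* Let $x_i$ be the fraction of $V_i$ in state 1, and put $\bar x=(x_1+x_2)/2$ and $\Delta=x_1-x_2$. The error is at least $(1-|\Delta|)/2$. Define
$$S=x_1(1-x_2)+x_2(1-x_1)=2\bar x(1-\bar x)+\Delta^2/2,\qquad\Psi=|\Delta|/S^\theta,$$
with $\Psi=0$ when $S=0$. Since $|\Delta|\le S\le1$, we have $|\Delta|\le\Psi\le|\Delta|^{1-\theta}$.

Put $w=Wx$. Every two-state mean field is a nonnegative combination of the four fields
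$$(1-x_i)w_i,\qquad(1-x_i)(1-w_i),\qquad-x_i(1-w_i),\qquad-x_iw_i,$$
whose coefficients are the four flip probabilities. We show that each field decreases $\Psi$ when $\Delta\ne0$.

For the first field, $\dot{\bar x}=\bar x(1-\bar x)-\theta\Delta^2/4$, and
$$\frac{\dot\Delta}\Delta=\theta-(1+\theta)\bar x,\qquad\frac{\dot S}S=1-2\bar x-(1-\theta)\frac{\Delta^2}{2S}.$$
Since $\Delta^2/(2S)\le|\Delta|/2\le\bar x$, this gives $\dot\Psi/\Psi\le-(1-\theta)^2\bar x$.

For the second field, $\dot\Delta/\Delta=-(1+\theta)(1-\bar x)$. Dropping the positive terms in $\dot S$ gives
$$\dot S/S\ge-\max_i(1-w_i)\ge-(1+\theta)(1-\bar x).$$
Hence $\dot\Psi/\Psi\le-(1-\theta^2)(1-\bar x)$.

The other two fields are the images of these under $x\mapsto1-x$, which preserves $\Psi$. In all four cases, therefore,
$$\dot\Psi\le-\tfrac12(1-\theta)^2|\Delta|\,\Psi.$$

Let $g=\max(\Psi-\epsilon,0)^3$. It vanishes unless $|\Delta|\ge\epsilon^{1/(1-\theta)}$. Consequently $g$ is $C^2$ on $[0,1]^2$, and $\dot g\le-cg$ along each of the four fields for a constant $c>0$.

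Now consider a transition function whose flip probabilities sum to $a$. The empirical process makes jumps of size $O(1/n)$ at total rate $O(an)$, and its drift is within $O(a/n)$ of the mean field. Taylor's theorem gives
$$\frac d{dt}\mathbb Eg\le a\,(-c\,\mathbb Eg+C/n).$$
The bound $\mathbb Eg\le C/(cn)$ is therefore preserved, however long the step lasts.

A local step whose two flip probabilities sum to less than 1 is obtained by running independent continuous-time two-state chains at the nodes. The same inequality applies to those chains. A sum equal to 1 is a limiting case. A larger sum reduces to a smaller one by exchanging the two output states, which preserves $g$.

Initially $g=0$, so $\mathbb Eg\le C/(cn)$ at the end. Error at most $\frac12-\epsilon$ forces $g\ge\epsilon^3$, and Markov's inequality finishes the proof. ∎

## C Analysis of the oscillator

When the tokens are perfectly mixed and time is scaled by $\delta$, their distribution follows
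$$\dot z_j=f_{j-1}z_{j-1}-f_jz_j,\qquad f_j=\omega+z_{j+1}+\dots+z_{j+7},\qquad j\in\mathbb Z_{11}.\tag{2}$$
Recall that $\omega=e^{-L}$. Let $U_j$ be the set of distributions satisfying
$$z_j\ge\tfrac13,\quad z_{j+1}\le\omega L,\quad z_{j+2}\le2\omega,\quad z_{j+3}+\dots+z_{j+8}\le\omega,\quad z_{j+9}\le\omega L^2.$$

**Lemma C.1.** *For large $L$, a solution of (2) starting in $U_j$ lies in $U_{j+1}$ at some time $t^*=L+O(\log L)$, with slack at least $\omega/2$ in each of the five inequalities. Moreover, $\int_0^{t^*}(1-z_j)\,dt=O(1)$. The implied constants are absolute.*

*Proof.* Take $j=0$, and write $B=z_2+\dots+z_8$, $S=B+z_9$ and $P=z_{10}$. Let $t^*$ be the first time at which $z_1=1/2$, $S=\sqrt\omega$ or $t=2L$. Up to this time,
$$\dot P\le2z_9-(1-P-S)P,\qquad \max(\dot B,\dot S)\le(\omega+B)z_1,\tag{3}$$
$$z_0(\omega+z_1)-(\omega+B)z_1\le\dot z_1\le\omega+B+z_1.\tag{4}$$

*Duration.* Since $P(0)\le2/3$, (3) gives $P\le2/3$, and then $P\le e^{-t/4}+8\sqrt\omega$. By (4), $z_1=o(1)$ for $t\le10$. For $t\ge10$ we have $P<0.1$. In both ranges, $z_0=1-z_1-P-S\ge1/4$.

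It follows that $\dot z_1\ge z_1/5$, so $\int z_1\le5/2$. Now (3) gives $B=O(\omega)$ and $S=O(\omega L^2)$. Thus $S$ never reaches $\sqrt\omega$, and $\int(1-z_0)=\int(z_1+P+S)=O(1)$. Integrating (4), we get
$$c\,\omega(e^t-1)\le z_1\le2\omega Le^t$$
for a constant $c>0$. Hence $z_1(t^*)=1/2$ and $L-\log(4L)\le t^*\le L+O(1)$.

*The other coordinates.* We already have $z_2=O(\omega)$. Since $\dot z_3\le(\omega+S)z_2=O(\omega^2L^2)$, we also have $z_3\le\omega+o(\omega)$.

Let $G=\sum_{i=4}^92^{9-i}z_i$. For $4\le i\le9$ we have $f_i\ge z_0\ge1/4$, and a token that advances loses at least half of its weight in $G$. Therefore
$$\dot G\le-G/8+32(\omega+S+P)z_3,\qquad\text{so}\qquad G=O(\omega L^2e^{-t/8}+\omega^{3/2}).$$
In particular, $z_4+\dots+z_9=o(\omega)$ at time $t^*$. Finally, use $z_9\le G$ and $\int(P+S)=O(1)$ in (3). This gives $P(t^*)=O(e^{-t^*})+o(\omega)=O(\omega L)$, which verifies the last inequality of $U_1$. ∎

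Apply the lemma eleven times and rescale time by $u=t/L$. A solution starting in $U_1$ then returns to $U_1$, with slack $\omega/2$, at a time $u^*=11+o(1)$. It also satisfies
$$\int_0^{u^*}\|z-\mathbf e_{\min(\lceil u\rceil,11)}\|\,du=o(1).\tag{5}$$
Both estimates hold as $L\to\infty$, uniformly over $U_1$.

## D Analysis of the clockless protocol

Let $\nu_i$ be the joint mean-field distribution of state and token in $V_i$. Let $\mu_i$ be its state marginal, and let $z$ be the token distribution in the whole population. Put
$$\Gamma_i=\nu_i-\mu_i\otimes z,\qquad D=\mu_1-\mu_2,\qquad H=\Gamma_1-\Gamma_2.$$
In $D$ and $H$ we sum out the bit $o$, which never influences the other components.

An *epoch* starts from a configuration with $z\in U_1$. It lasts for time $Lu^*/\delta$, where $u^*$ is the return time that Appendix C assigns to this $z$.

The signal is initially of size $n^{-1/2}$, so a small additive simulation error could overwhelm it. Part 3 of the next lemma gives the multiplicative bound that we need.

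**Lemma D.1.** *Fix $\eta$ and $\zeta>0$. Choose $\Lambda$, then $L$, and then $1/\delta$ sufficiently large. Consider any mean-field epoch. Let $A_0$ be its initial value of $\|D\|+\|H\|$, and let $\mu^{\rm pass}$ and $D^{\rm pass}$ be the results of one pass from its initial $\mu$. At the end of the epoch:*

1. *$z\in U_1$, with slack $\omega/4$;*
2. *$\|\mu-\mu^{\rm pass}\|\le\zeta$;*
3. *$\|D-D^{\rm pass}\|+\|H\|\le\zeta A_0$.*

*During the epoch, the fraction of each community with $o=1$ stays within $\pi+2\tau+\zeta$ of its initial value.*

*Proof.* Implied constants here may depend on $\eta$, $\Lambda$ and $L$, but not on $\delta$. Write a hat for the token marginal. Since $\hat\Gamma_2=-\hat\Gamma_1$, a node in $V_i$ meets tokens with distribution $z+\theta\hat\Gamma_i$.

When $\delta=0$, nodes only exchange tokens. Then $\mu$ and $z$ are constant, and
$$\dot\Gamma_i=-\Gamma_i+\theta\,\mu_i\otimes\hat\Gamma_i,\qquad\dot H=-H+\theta\,\frac{\mu_1+\mu_2}2\otimes\hat H.$$
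Both norms contract at rate at least $1-\theta\ge\rho$.

For $\delta>0$, the additional terms are $\delta$ times polynomials in $\nu$, and they commute with exchanging the communities. They therefore contribute $O(\delta)$ to $\dot\Gamma_i$, and $O(\delta(\|D\|+\|H\|))$ to $\dot D$ and $\dot H$. The epoch has length $O(1/\delta)$, so Gronwall's inequality gives $\|D\|+\|H\|=O(A_0)$ throughout. It follows that
$$\|\Gamma_i(t)\|=O(e^{-\rho t}+\delta),\qquad\|H(t)\|=O((e^{-\rho t}+\delta)A_0).\tag{6}$$

Now use the time variable $u=\delta t/L$, and let $F$ be the field in (2). We have
$$\frac{dz}{du}=LF(z)+O(\|\Gamma_1\|+\delta),\qquad\frac{d\mu_i}{du}=\sum_jz_j\,\mu_iQ_j((W\mu)_i)+O(\|\Gamma_i\|+\delta).$$
Apart from the effect of random resets, the second error term is $\sum_j\Gamma_i(\cdot,j)Q_j((W\mu)_i)$. Subtracting the equations for the two communities and using the linearity of $Q_j$, we obtain
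$$\frac{dD}{du}=\sum_jz_j\big[DQ_j((W\mu)_1)+\theta\mu_2Q_j(D)\big]+O\big(\|H\|+(\|\Gamma_2\|+\delta)A_0\big).$$
By (6), the error terms in these three equations integrate to $O(\delta)$, $O(\delta)$ and $O(\delta A_0)$.

Thus $z$ stays within $O(\delta)$ of the solution of (2). This proves part 1, and shows that (5) holds for the actual $z$.

The reference flow satisfies the same equations for $\mu$ and $D$, without error terms and with $z$ replaced by the step function in (5). Apply Gronwall's inequality first to $\mu$, and then to the linear equation for $D$. The Gronwall constants do not depend on $L$ or $\delta$. So as $L$ and then $1/\delta$ grow, $\mu$ stays within $o(1)$ of the reference flow, and $D$ stays within $o(1)A_0$ of its reference value. The discrepancy $u^*-11$ contributes errors of the same orders. By (6), the final value of $\|H\|$ is $O(\delta A_0)$.

Finally, the reference map converges to the pass map in $C^1$ as $\Lambda\to\infty$, and both maps preserve the set $\{D=0\}$. By the mean value theorem, their values of $D$ differ by $o(1)A_0$. This proves parts 2 and 3. The last assertion holds because a pass clears $o$ in at most a $\pi$ fraction of a community and sets it in at most a $2\tau$ fraction. ∎

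*Proof of Theorem 5.2.* Assume $\epsilon\le1$. Choose $\eta$ so small that Lemma 3.3 holds, $\tau\le\epsilon/16$, and $c_2\le\epsilon^2/128$ whenever $\Delta\ge\kappa/4$. Apply Lemma D.1 with $\zeta=\min(\kappa/24,\epsilon\pi/16)$.

Divide the execution into consecutive epochs, and compare each with the mean-field epoch from the same configuration. Initially $z\in U_1$. By Lemma 2.1(a), each epoch ends with $z\in U_1$ except with probability $e^{-\Omega(n)}$.

*Breaking symmetry.* At the start of each epoch, put
$$\Delta=D(1),\qquad E=|D(*)|+\|H\|,\qquad Z=|\Delta|-E.$$
If an epoch ever ends outside $U_1$, declare failure and set $Z=1$ from then on. We have $A_0\le2(|\Delta|+E)\le12$ and $D^{\rm pass}(*)=0$. By Lemmas 3.3 and D.1, the mean-field value of $Z$ at the end of the epoch is at least
$$\min(5|\Delta|,\kappa)-2\zeta(|\Delta|+E)\ \ge\ \min\{\kappa/2,\ 4|\Delta|-E/2\}\ \ge\ \min\{\kappa/2,\ \max(3Z,Z/2)\}.$$
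Since $Z$ is a Lipschitz function of $\nu$, Lemma 2.1(a) gives condition 1 of Lemma 2.2, with $b=\kappa/2$.

For condition 2, suppose that $|Z|\le R/\sqrt n$. The mean-field endpoint then has $Z\ge-R/\sqrt n$. Ignore the bit $o$, and add $\pm\frac{3R}{\sqrt n}(\mathbf e_1-\mathbf e_0)\otimes z$ to $\nu_1$ at this endpoint, taking the sign of its $\Delta$. This leaves $z$, $H$ and $D(*)$ unchanged, and raises $Z$ by $3R/\sqrt n$. The random resets make all transition probabilities positive. So by Lemma 2.1(b), with probability bounded below, the true endpoint is close enough to this point that $Z\ge R/\sqrt n$.

Lemma 2.2 now shows that, with high probability, $|\Delta|\ge\kappa/4$ at the start of every epoch from the $O(\log n)$-th to the $e^{\Omega(n)}$-th. From such a start, a pass gives $|\Delta|\ge\kappa$ with the same sign, and the simulation error is at most $12\zeta\le\kappa/2$. The sign therefore changes with probability $e^{-\Omega(n)}$ per epoch. By symmetry, assume that it is positive.

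*The labels.* Let $e_1$ be the fraction of $V_1$ with $o=0$, and $e_2$ the fraction of $V_2$ with $o=1$. In a pass, whatever its initial state, a node is in state 0 after step 4 with probability $\frac12+O(\eta)$. Conditionally on its bit $o$, a node of $V_i$ is therefore a $*$ in step 8 with probability $(1+O(\eta))\tau c_i$.

Allow an error of $\zeta$ for the simulation and another $\zeta$ for fluctuations. Except with probability $e^{-\Omega(n)}$, an epoch then gives
$$e_1'\le(1-\tau/3)e_1+\pi+2\zeta,\qquad e_2'\le(1-\pi)e_2+2\tau c_2+2\zeta.$$
By our choice of parameters, the fixed points of these recursions are at most $27\epsilon/64$ and $\epsilon/4$. After a constant number of further epochs, $e_1$ and $e_2$ are thus at most $\epsilon/2$ at the start of every epoch. Within an epoch they change by at most $\pi+2\tau+2\zeta<\epsilon/2$.

Each epoch lasts for time $\Theta(1)$, and a union bound over $e^{\Omega(n)}$ epochs completes the proof. ∎
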